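# A cube-root law for numerical particle filters on hyperbolic attractors with frequent data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter for an ordinary differential equation moves its particles with a numerical scheme, and on a fixed time interval it inherits the order $q$ of that scheme. We show that this order is lost over long times. We consider an observable flow with a hyperbolic attractor, Gaussian measurement noise, and a scheme with step $h$ and nonzero mean phase error. The error is the square root of the time-averaged relative entropy between the optimal and numerical forecasts of the data, over a horizon of at least $h^{-2q}$. If the assimilation interval satisfies $\Delta T\le c/\log(1/h)$, the error is at least $ch^{q/3}$ for every ensemble size and every unbiased resampling rule. On exponentially mixing attractors the large-ensemble limit attains this rate up to a logarithm. Any long-time bound of higher order has a constant exponentially large in $1/\Delta T$. Small Gaussian jitter does not restore the order: for $\Delta T\le\log^{-4}(1/h)$, the best such jitter gives an error of exact order $(h^q\Delta T)^{1/3}$. With rare reinitialization of particles, this accuracy is reached by an ensemble whose size is polynomial in $1/h$ and independent of the horizon.

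*Mathematics Subject Classification.* Primary: 65C35; Secondary: 65P20, 37D20, 62M20.

*Key words and phrases.* Data assimilation, particle filter, order reduction, hyperbolic attractor, relative entropy.

## 1. Introduction

Data assimilation corrects the forecasts of a model with noisy measurements. In geophysics the model is typically a chaotic differential equation, the measurements are frequent, and the process runs far longer than the predictability time. The ideal output is the Bayesian optimal filter. The particle filter (PF) approximates it by an ensemble of model trajectories that are weighted, resampled, and often perturbed by a small artificial noise called jitter [12].

The sampling error of PF is well understood on finite horizons [7], and uniformly in time when the transition kernel is mixing [8]. For diffusions, the error of time stepping is bounded on finite horizons in [10]. Del Moral and Gerber [9] recently showed that, under a local minorization condition, the Euler scheme keeps its order uniformly in time up to a logarithm. Deterministic dynamics satisfy no such condition. For them, stability of the optimal filter with respect to its prior is known for hyperbolic maps [17], and accuracy at small noise is known for dissipative systems [20]. Both results use the exact dynamics.

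Han, Li and Xiu [14] analyzed the numerical particle filter (NPF), in which a differential equation is solved by a one-step method. They bounded the global error by the local errors times a factor exponential in $T/\Delta T$, where $T$ is the horizon and $\Delta T$ the assimilation interval. From this they suggested that frequent assimilation may increase the numerical error. An upper bound cannot decide this, and their experiments made the time discretization error negligible. It remains to determine what order NPF has over long times, and whether an exponential dependence on $1/\Delta T$ can be real.

We answer these questions for frequently observed hyperbolic attractors. Let the scheme have step $h$ and order $q$, let $T\ge h^{-2q}$, and let $\mathcal E$ be the time-averaged forecast error defined in (4). Suppose that the flow is observable and that the scheme has nonzero mean phase error. Without jitter, we prove for small $h$ that

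$$
c\,h^{q/3}\le \mathcal E\le C\big(h^q\log(1/h)\big)^{1/3}\qquad\text{when }\Delta T\le c/\log(1/h).
$$

The lower bound holds for every ensemble size. The upper bound holds in the large-ensemble limit for exponentially mixing attractors, and it extends to all $\Delta T\le1$. Under these assumptions the classical Runge–Kutta method therefore gives a filter of order $4/3$. Any long-time bound of order above $q/3$ must have a constant of size at least $e^{c/\Delta T}$.

We also determine what jitter can achieve. For $\Delta T\le\log^{-4}(1/h)$ and jitter intensities up to $\sqrt{\Delta T}/\log(1/h)$, the smallest error has exact order $(h^q\Delta T)^{1/3}$. A version of NPF with rare reinitialization reaches this accuracy with polynomially many particles, however long the horizon.

The exponent has a simple explanation. A numerical trajectory can follow a true orbit, but its clock drifts at rate $h^q$, and resetting the clock requires an excursion of order one. Resetting every $\ell$ time units gives mean square error $(h^q\ell)^2+1/\ell$, whose minimum has order $h^{2q/3}$.

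The ingredients of this picture are classical. Shadowing of flows requires a change of time [6, 19], orbit segments can be joined by specification [3], and Ornstein and Weiss [18] matched the orbits of nearby hyperbolic flows for most of the time. The exponent $1/3$ also appears in the estimation of Lipschitz signals [15]. A statement about filters needs more, because the forecasts at different times do not come from one trajectory, and the optimal filter is itself uncertain. We use the chain rule for relative entropy, as in [2, 5], to compare the laws of the data under the true and numerical models. A statistical test for clock drift gives the lower bounds. A coupling that nearly preserves unstable volume gives the upper bounds.

Section 2 describes the filtering problem, and Section 3 defines NPF and its error. The convergence rates are proved in Section 4. Section 5 gives examples that satisfy the assumptions.

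## 2. Formulation of the filtering problem

### 2.1. State-space model

Consider

$$
\frac{du}{dt}=f(u),\quad u(0)\sim p_0,\qquad v_n=g(u(t_n))+\sigma\xi_n,\quad 1\le n\le N. \tag{1}
$$

Here $u\in\mathbb R^d$, $t_n=n\Delta T$, $\Delta T\le1$ and $T=N\Delta T$. The $\xi_n$ are standard Gaussian vectors, independent of each other and of $u(0)$, and $\sigma>0$ is fixed. The functions $f,g$ are smooth with bounded derivatives of every positive order, and $f$ is bounded. We write $\Phi_t$ for the flow.

**(A0)** The flow has a transitive hyperbolic attractor $\Lambda$ without equilibria, with invariant splitting $E^s\oplus\mathbb Rf\oplus E^u$ and $E^u\ne0$. The prior $p_0$ has compact support in the basin of $\Lambda$. Its density is bounded, and is bounded away from zero near $\Lambda$.

We use three standard facts about such attractors [4].

- **(F1)** There is an ergodic invariant measure $\mu$ on $\Lambda$ such that, for Lebesgue almost every point of the basin, time averages of continuous functions converge to their $\mu$-averages.
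- **(F2)** For each $x\in\operatorname{supp}p_0$ there is $z\in\Lambda$ with $|\Phi_tx-\Phi_tz|\le Ce^{-ct}$ for $t\ge0$.
- **(F3)** For small $\rho$, $z\in\Lambda$ and $t'\ge0$, the set $\{x:|\Phi_tx-\Phi_tz|\le\rho\text{ on }[0,t']\}$ has volume at least $c_\rho/|\det(D\Phi_{t'}|_{E^u(z)})|$.

### 2.2. Bayesian optimal filter

The optimal forecast $p_n$ is the law of $u(t_n)$ given $v_1,\dots,v_{n-1}$. Let $\mathcal N$ be the density of $\sigma\xi_n$. For a measure $\pi$ we write

$$
\langle\pi,\varphi\rangle=\int\varphi\,d\pi,\qquad \pi^g(v)=\langle\pi,\mathcal N(v-g(\cdot))\rangle .
$$

Thus $p_n^g$ is the optimal forecast of $v_n$, and the law $P$ of the data has density $\prod_np_n^g(v_n)$.

## 3. Numerical formulation of PF and its error

### 3.1. Numerical particle filter

Let $\Psi_h$ be a one-step method with step $h=\Delta T/m$, where $m\in\mathbb N$. Put $\varepsilon=h^q$, so that $\varepsilon\le h\le\Delta T$.

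**(A1)** For an integer $q\ge1$ and a vector field $b$ bounded in $C^1$, we have $\Psi_h=\Phi_h+h^{q+1}b+O(h^{q+2})$ in the $C^1$ norm.

Every Runge–Kutta method of order $q$ satisfies (A1). The numerical model is the Markov chain

$$
x(t_n)=\Psi_h^m(x(t_{n-1}))+s\sqrt{\Delta T}\,\zeta_n,\qquad x(0)\sim p_0. \tag{2}
$$

The *kicks* $\zeta_n$ are independent standard Gaussian vectors, and $s\ge0$ is the jitter intensity. The case $s=0$ is the algorithm of [14].

NPF starts from $M$ samples of $p_0$. It moves each particle by (2), weights it by $\mathcal N(v_n-g(x(t_n)))$, and resamples. Any *unbiased* resampling rule is allowed: the conditional mean number of offspring of a particle must be $M$ times its normalized weight.

Let $\pi_n$ be the empirical measure at $t_n$ before weighting. For $M=\infty$, let $\pi_n$ be the Bayesian forecast of model (2), evaluated on the true data. With multinomial resampling this is the limit as $M\to\infty$ [7].

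For $z\in\Lambda$, let $\alpha(z)$ be the linear form that equals $1$ on $f(z)$ and vanishes on $E^s\oplus E^u$. It is continuous in $z$ and satisfies $\alpha(\Phi_tz)D\Phi_t(z)=\alpha(z)$. The phase error of the scheme and its mean are

$$
\kappa(z)=\alpha(z)b(z),\qquad \bar\kappa=\int\kappa\,d\mu. \tag{3}
$$

### 3.2. Global error and weak error

With $\mathrm{KL}$ denoting relative entropy, define

$$
\mathcal E^2=\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{KL}(p_n^g\,\|\,\pi_n^g),\qquad
\mathcal E(\varphi)^2=\frac1N\sum_{n=1}^N\mathbb E\langle\pi_n-p_n,\varphi\rangle^2. \tag{4}
$$

Expectations are taken over the data from (1) and the randomness of NPF. The second quantity is a time-averaged form of the weak error in [14].

Constants $c,C>0$ may depend on the model and the scheme, but never on $h,\Delta T,T,s,M$. The notation $o(\cdot)$ refers to $h\to0$, uniformly over the permitted values of the other parameters.

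**Lemma 3.1.** *[Comparison of errors] With $W_2$ the Wasserstein distance, $\mathcal E^2\le CN^{-1}\sum_n\mathbb E\,W_2(p_n,\pi_n)^2$. If all $p_n,\pi_n$ are supported in a fixed ball, then for each polynomial $Q$ and each integer $k\ge 0$,*

$$
\mathcal E(Q\circ g)\le C_Q\,\mathcal E,\qquad \mathcal E\le C_k\sup_{\|\varphi\|_{C^k}\le1}\mathcal E(\varphi), \tag{5}
$$

*where the norm is taken on the ball.*

*Proof.* The relative entropy between $\mathcal N(\cdot-g(x))$ and $\mathcal N(\cdot-g(y))$ is $|g(x)-g(y)|^2/2\sigma^2$. Joint convexity gives the first claim.

Next choose a polynomial $Q_1$ with $\mathbb EQ_1(y+\sigma\xi_1)=Q(y)$. By Cauchy–Schwarz,

$$
|\langle\pi_n-p_n,Q\circ g\rangle|=\Big|\int Q_1(\pi_n^g-p_n^g)\Big|\le C_Q\big\|\sqrt{\pi_n^g}-\sqrt{p_n^g}\big\|_{L^2}\le C_Q\,\mathrm{KL}(p_n^g\|\pi_n^g)^{1/2}.
$$

Finally, on the ball the function $\varphi_v=\mathcal N(v-g(\cdot))$ satisfies

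$$
\varphi_v\ge ce^{-C|v|}\mathcal N(v),\qquad\|\varphi_v\|_{C^k}\le C_ke^{C|v|}\mathcal N(v). \tag{6}
$$

Insert these bounds in $\mathrm{KL}(p_n^g\|\pi_n^g)\le\int\langle\pi_n-p_n,\varphi_v\rangle^2/\langle\pi_n,\varphi_v\rangle\,dv$ and average. ∎

The support condition holds for $s=0$ and small $h$, because numerical orbits from a compact part of the basin remain bounded [21].

Let $\widetilde P$ be the law of the data $g(x(t_n))+\sigma\xi_n$, $1\le n\le N$, generated by the numerical model.

**Lemma 3.2.** *[Reduction to the data] For every $M$ and every unbiased resampling rule, $N\mathcal E^2\ge\mathrm{KL}(P\|\widetilde P)$. Equality holds for $M=\infty$.*

*Proof.* Given the earlier data and the particles at $t_n$, the measurement $v_n$ has density $p_n^g$. Hence

$$
N\mathcal E^2=\mathbb E\log\prod_np_n^g(v_n)-\mathbb E\log\prod_n\pi_n^g(v_n).
$$

For $M=\infty$ the second product is the density of $\widetilde P$. For finite $M$ and fixed data, it is the standard unbiased estimator of that density [8]. Indeed, unbiased resampling makes the mean of $\pi_n\prod_{k<n}\pi_k^g(v_k)$ obey the unnormalized Bayes recursion. Jensen's inequality, applied conditionally on the data, completes the proof. ∎

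## 4. Numerical convergence rate

We first study the error over a bounded time interval near an orbit of $\Lambda$. We then derive lower and upper bounds for the global error.

### 4.1. Local error

Fix $a_0\ge1$ such that $\|D\Phi_t|_{E^s}\|\le1/4$ and $\|D\Phi_{-t}|_{E^u}\|\le1/4$ for all $t\ge a_0$. Let $a\in[a_0,a_0+1]$ be a multiple of $\Delta T$. *Block* $j$ consists of the observation times in $(ja,(j+1)a]$.

Write $x_j=x(ja)$ and $z_j=\Phi_{ja}z$. Let $F_j$ be the map $x_j\mapsto x_{j+1}$ defined by (2) for given kicks. Let $V_j$ be the largest norm of a partial sum of the vectors $\sqrt{\Delta T}\zeta_n$ in block $j$, and put

$$
\eta_j=\varepsilon+sV_j.
$$

The $V_j$ are independent, and $\mathbb Ee^{cV_j^2}\le C$ by the Gaussian maximal inequality.

**Lemma 4.1.** *[Local error] We have $\|F_j-\Phi_a\|_{C^1}\le C\eta_j$, and the same bound holds at the intermediate observation times. For $z\in\Lambda$ and $x\in\mathbb R^d$,*

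$$
\alpha(z_{j+1})\big(F_j(x)-\Phi_a(x)\big)=\varepsilon\kappa_j+s\gamma_j+O(\varepsilon h+\eta_j^2+\eta_j|x-z_j|), \tag{7}
$$

*where*

$$
\kappa_j=\int_{ja}^{(j+1)a}\kappa(\Phi_tz)\,dt,\qquad\gamma_j=\sqrt{\Delta T}\sum_{t_n\in\text{block }j}\alpha(\Phi_{t_n}z)\zeta_n .
$$

*For fixed $z$, the $\gamma_j$ are independent centered Gaussian variables with variances in $[c,C]$, and $|\gamma_j|\le CV_j$.*

*Proof.* Take $j=0$ and let $D_n=x(t_n)-\Phi_{t_n}x$. Apart from the kick, $D_n-D_{n-1}=O(\Delta T(\varepsilon+|D_{n-1}|))$. Gronwall's inequality gives $|D_n|\le C\eta_0$. Corresponding factors in the chain rules for $DF_0$ and $D\Phi_a$ then differ by $O(\eta_0\Delta T)$, which gives the $C^1$ bound.

Linearize each assimilation step about the exact solution. The remainder is $O(\Delta T(\varepsilon h+\eta_0^2))$, so variation of constants, as in [13, Section II.8], gives

$$
F_0(x)-\Phi_ax=\varepsilon\int_0^a(D\Phi_{a-t}\,b)(\Phi_tx)\,dt+s\sqrt{\Delta T}\sum_nD\Phi_{a-t_n}(\Phi_{t_n}x)\zeta_n+O(\varepsilon h+\eta_0^2).
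$$

Summation by parts shows that the second term is $O(sV_0)$ in $C^1$. Replace $x$ by $z$ in the first two terms and use the invariance of $\alpha$. The variance bounds follow from $c\le|\alpha|\le C$. ∎

Near $z\in\Lambda$ we use the charts

$$
\chi_z(\theta,w)=\Phi_\theta(z+w),\qquad w=w^s+w^u\in E^s(z)\oplus E^u(z).
$$

They have uniform size, and they and their inverses have uniform $C^2$ bounds. We call $\theta$ the *phase*. Since $\Phi_a$ commutes with $\Phi_\theta$,

$$
\chi_{\Phi_az}^{-1}\circ\Phi_a\circ\chi_z(\theta,w)=(\theta,Aw)+R(w),\qquad A=D\Phi_a(z), \tag{8}
$$

where $R(w)=O(|w|^2)$ and $DR(w)=O(|w|)$. The remainder does not depend on the phase.

**Lemma 4.2.** *[Phase and transversal error] Let $\rho$ be small, $z\in\Lambda$, and $|x_j-z_j|\le\rho$ for $0\le j\le L$. Write $x_j=\chi_{z_j}(\theta_j,w_j)$ and $e_j=x_{j+1}-\Phi_ax_j$. With constants independent of $\rho$ and $L$,*

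$$
|w_j|\le C\Big(2^{-j}|w_0|+2^{j-L}|w_L|+\sum_i2^{-|i-j|}|e_i|\Big), \tag{9}
$$

$$
\theta_{j+1}-\theta_j=\alpha(z_{j+1})e_j+O(|w_j|^2+|e_j|^2+|e_j||\theta_j|). \tag{10}
$$

*In particular, if every $e_j$ vanishes,*

$$
\max_j|x_j-z_j|\le C(|x_0-z_0|+|x_L-z_L|). \tag{11}
$$

*Proof.* By (8), $w_{j+1}=D\Phi_a(z_j)w_j+O(\rho|w_j|+|e_j|)$. Solving forward in $E^s$ and backward in $E^u$ gives

$$
|w_j|\le C\Big(4^{-j}|w_0|+4^{j-L}|w_L|+\sum_i4^{-|i-j|}(\rho|w_i|+|e_i|)\Big).
$$

Let $\omega_j$ be the bracket in (9). Since $\omega_i\le2^{|i-j|}\omega_j$, a bound $|w_j|\le B\omega_j$ for all $j$ implies the same bound with $C+C\rho B$ in place of $B$. This proves (9) for small $\rho$. If the $\omega_j$ vanish, the display gives $w_j=0$ directly.

Formula (10) follows from (8) and Taylor's formula, because the phase component of $D\chi_z^{-1}(z)$ is $\alpha(z)$. For (11), use (9) and sum (10). ∎

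Fix such a $\rho$, which we may decrease once more below. Put

$$
U_L(z)=|\det(D\Phi_{La}|_{E^u(z)})|.
$$

Let $\mathcal Z_L\subset\Lambda$ be a maximal $\varepsilon$-separated set for the metric $\max_{0\le j\le L}|z_j-z'_j|$.

**Lemma 4.3.** *[Volume and counting]*

1. *Fix kicks with all $\eta_j\le\rho$. The set of $x_0$ whose numerical orbit satisfies $|x_j-z_j|\le\rho$ for all $j\le L$ has volume at most $C\exp(C\sum_j\eta_j)/U_L(z)$. The same holds for the exact flow with $\eta_j=0$.*
2. *For any sequence $(x_j)$, at most $C\varepsilon^{-2d}$ points $z\in\mathcal Z_L$ satisfy $\max_{j\le L}|x_j-z_j|\le\rho/2$.*
3. *We have $\sum_{z\in\mathcal Z_L}1/U_L(z)\le C\varepsilon^{-2d}$.*

*Proof.* In the charts, $DF_j=\operatorname{diag}(1,A)+O(|w|+\eta_j)$. The cone $\max(|\delta\theta|,|\delta w^s|)\le|\delta w^u|$ is therefore preserved and expanded, both for tangent vectors and for differences of points.

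For fixed $(\theta_0,w_0^s)$, it follows that $w_0^u\mapsto w_L^u$ is injective on the set in part 1. Its Jacobian is at least $U_L(z)\exp(-C\sum_j(|w_j|+\eta_j))$, and its image is bounded. By (9), $\sum_j|w_j|\le C+C\sum_j\eta_j$. Change of variables and Fubini's theorem prove part 1.

By (11), the pairs $(z_0,z_L)$ of the points counted in part 2 are $c\varepsilon$-separated in $\Lambda\times\Lambda$. This proves part 2.

The sets in (F3), with radius $\rho/2$, time $La$ and centers in $\mathcal Z_L$, lie in a bounded region. By part 2 they overlap at most $C\varepsilon^{-2d}$ times. This proves part 3. ∎

### 4.2. Global error: lower bounds

The lower bounds need a clock that drifts and measurements that can detect it.

**(A2)** The mean phase error satisfies $\bar\kappa\ne0$.

**(A3)** There is $t_*\ge0$ with the following property. For every $r>0$ there is $r'>0$ such that, for $x\in\mathbb R^d$ and $z\in\Lambda$,

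$$
\sup_{0\le t\le t_*}|g(\Phi_tx)-g(\Phi_tz)|\le r'\quad\Longrightarrow\quad|x-z|\le r.
$$

This observability condition allows partial measurements and holds trivially for $g(x)=x$. We take $a_0\ge t_*+1$.

**Theorem 4.4.** *[Global error: lower bounds] Assume (A0)–(A3). There are $c,c_0,h_0>0$ such that the following hold for $h\le h_0$, $T\ge h^{-2q}$, every $1\le M\le\infty$ and every unbiased resampling rule.*

1. *If $s=0$ and $\Delta T\le c_0/\log(1/h)$, then $\mathcal E\ge ch^{q/3}$.*
2. *If $\Delta T\le\log^{-4}(1/h)$ and $0\le s\le\sqrt{\Delta T}/\log(1/h)$, then $\mathcal E\ge c(h^q\Delta T)^{1/3}$.*

*Proof.* We construct a test that true data usually pass and numerical data rarely pass. Its parameters $J,\ell,\delta$ are chosen in two cases, which together cover both statements.

*Case I:* $s\le\varepsilon^2$ and $\Delta T\le c_0/\log(1/h)$. Take

$$
J=1,\qquad\ell=\lceil\varepsilon^{-2/3}\rceil,\qquad\delta=\varepsilon\ell a|\bar\kappa|/12 .
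$$

*Case II:* $s>\varepsilon^2$, under the hypotheses of part 2. Take

$$
J=\lceil\log(1/\varepsilon)\rceil,\qquad\delta=C_1\sqrt{\Delta T/\ell},
$$

where $\ell$ is the least positive integer with $\varepsilon\ell+s\sqrt\ell\ge K\delta$. The large constants $C_1$ and $K$ are fixed below, in that order. With constants depending on them,

$$
c\min\{\varepsilon^{-1/3},\log(1/h)\}\le\ell\le C(\Delta T/\varepsilon^2)^{1/3}. \tag{12}
$$

In both cases $\ell\to\infty$, and

$$
\varepsilon\ell+s\sqrt\ell=O(\delta),\qquad\varepsilon+s=o(\delta),\qquad(\varepsilon+s)J\ell=o(1),\qquad J^2\delta=o(1). \tag{13}
$$

In Case II the last two relations follow from $(\varepsilon+s)\ell=O(\sqrt{\Delta T})$ and $J^2\sqrt{\Delta T}=O(1)$.

Put $k_0=\lceil\log_2(1/\varepsilon)\rceil=o(J\ell)$ and $L=2J\ell+2k_0$. Divide $[0,T]$ into consecutive *windows* of $L+2$ blocks, and discard the remainder. In each window, shift time so that its blocks are numbered $-1,0,\dots,L$. The *core* consists of the blocks $k_0\le j<L-k_0$. Split it into $2J$ consecutive *cells* of $\ell$ blocks.

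**Step 1: the test.** On $\Lambda$ define

$$
\kappa^*=\Big|\frac1{T_0}\int_0^{T_0}\kappa\circ\Phi_t\,dt-\bar\kappa\Big|.
$$

By the ergodic theorem we can fix $T_0$ so that $\int\kappa^*d\mu\le|\bar\kappa|/512$. Extend $\kappa^*$ to a nonnegative continuous function with compact support.

For $z\in\mathcal Z_L$, define residuals, observed velocities and phase estimates by

$$
r_n=v_n-g(\Phi_{t_n}z),\qquad\dot g_n=(Dg\,f)(\Phi_{t_n}z),\qquad\hat\theta_j=\frac{\sum_{\text{block }j}\dot g_n\cdot r_n}{\sum_{\text{block }j}|\dot g_n|^2}.
$$

By (A3), $g$ is not constant on any orbit segment of length $a_0$ in $\Lambda$. Otherwise two distinct points of that segment would be indistinguishable. Compactness then gives $\Delta T\sum_{\text{block }j}|\dot g_n|^2\ge c$ for small $\Delta T$.

Let $S_i$ be the average of $\hat\theta_j$ over cell $i$, and let $\nu_i$ be the contribution of the measurement noise to $S_i$. For fixed $z$, the $\nu_i$ are independent centered Gaussian variables with

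$$
\operatorname{Var}\nu_i\le C\Delta T/\ell\le\delta^2/5. \tag{14}
$$

The last inequality holds for small $h$ in Case I, and it fixes $C_1$ in Case II.

Let $\omega>0$ be a small constant. The window *passes* if some $z\in\mathcal Z_L$ satisfies all of the following.

- **(T1)** $|\Delta T\sum_{n\in I}r_n|\le2\omega$ for every run $I$ of consecutive times within one of the blocks $0,\dots,L$.
- **(T2)** $\sum_{i=1}^{2J}S_i^2\le2J\delta^2$.
- **(T3)** The time average of $\kappa^*(\Phi_tz)$ over the core is at most $|\bar\kappa|/32$.

This event depends only on the data in the window.

Let $\mathcal G_0$ be the event that $|\Delta T\sum_I\sigma\xi_n|\le\omega$ for all runs in (T1). Its complement has probability at most $CLe^{-c/\Delta T}$. For small $c_0$ this is at most $e^{-c'/\Delta T}$.

**Step 2: true data pass.** By (F2), in every window except the first, $u(t)$ stays within $C\varepsilon$ of the orbit of some $z\in\mathcal Z_L$. This $z$ can be chosen as a function of $u(0)$.

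For this $z$, condition (T1) holds on $\mathcal G_0$. Since $S_i=\nu_i+O(\varepsilon)$, (14) and Markov's inequality show that (T2) fails with probability at most $1/4$.

The cores fill a fraction $1-o(1)$ of $[0,T]$, and $T^{-1}\int_0^T\mathbb E\kappa^*(u(t))\,dt\to\int\kappa^*d\mu$ by (F1). So the probability that (T3) fails, averaged over the windows, is at most $1/16+o(1)$. The average probability of passing under $P$ is therefore at least $1/2$.

**Step 3: what passing implies for numerical data.** Now let the data come from (2), and condition on everything before block $-1$.

Let $\mathcal G$ be the intersection of $\mathcal G_0$ with $\{\max_{0\le j\le L}V_j\le\varepsilon^{-1/2}\}$ in Case I, and with $\{\sum_{j=0}^LV_j^2\le CL\}$ in Case II. For large $C$, its complement has probability at most $e^{-c/\Delta T}$ in Case I and at most $\varepsilon$ in Case II. On $\mathcal G$,

$$
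\sum_j\eta_j^2\le C(\varepsilon+s)^2L,\qquad\sum_j\eta_j\le C(\varepsilon+s)L=o(1). \tag{15}
$$

Suppose that $\mathcal G$ holds and that $z$ satisfies (T1)–(T3). The function $t\mapsto g(\Phi_tx_j)-g(\Phi_tz_j)$ is uniformly Lipschitz. Applying (T1) to runs of duration about $\sqrt\omega$ bounds it by $C\sqrt\omega+o(1)$ on $[0,a]$. For small $\omega$, (A3) gives

$$
|x_j-z_j|\le\rho/2,\qquad0\le j\le L. \tag{16}
$$

The boundary terms in (9) are $O(\varepsilon)$ on the core. Hence (15) also holds with $|w_j|$ in place of $\eta_j$ when the sums are restricted to the core. By (7), (10) and Taylor's formula,

$$
\theta_{j+1}-\theta_j=\varepsilon\kappa_j+s\gamma_j+O(\varepsilon h+\eta_j^2+|w_j|^2+\eta_j|\theta_j|), \tag{17}
$$

$$
S_i=\nu_i+\frac1\ell\sum_{j\in\text{cell }i}\big(\theta_j+O(\theta_j^2+|w_j|+\eta_j)\big). \tag{18}
$$

Let $\mathcal G_z$ be the event that $\nu_1$ and all partial sums of $s\gamma_j$ over the core have modulus at most $K'J\delta$. Here $K'=1$ in Case I, and $K'$ is fixed after $K$ in Case II. Suppose that $\mathcal G_z$ also holds, and put $\Theta=\max_{\text{core}}|\theta_j|$.

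By (13), (15) and (17), the oscillation of $\theta_j$ over the core is $O(J\delta)+o(\Theta)$. By (T2) and (18), its mean over the first cell has modulus at most $O(J\delta)+C\rho\Theta$. This last $C$ is independent of $\rho,K,K'$, so we may assume $C\rho\le1/2$. It follows that $\Theta=O(J\delta)$.

By (13) and (15), the remainders in (17) now sum to $o(J\delta)$ over the core. The remainders in (18), summed over $i$, are $O(J^3\delta^2+J(\varepsilon+s))=o(J\delta)$. For $1\le i\le J$ define

$$
X_i=\frac1\ell\sum_{j\in\text{cell }2i-1}\ \sum_{k=j}^{j+\ell-1}(\varepsilon\kappa_k+s\gamma_k)+\nu_{2i}-\nu_{2i-1}.
$$

We have shown that $\sum_i|S_{2i}-S_{2i-1}-X_i|=o(J\delta)$. Since (T2) gives $\sum_i|S_i|\le2J\delta$, we obtain

$$
\sum_{i=1}^J|X_i|\le3J\delta. \tag{19}
$$

For fixed $z$, the $X_i$ are independent Gaussian variables with variances at least $cs^2\ell$. They are also independent of $x_0$. On any time interval $I$,

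$$
\Big|\int_I(\kappa(\Phi_tz)-\bar\kappa)\,dt\Big|\le\int_I\kappa^*(\Phi_tz)\,dt+C.
$$

So (T3) gives $\sum_i|\mathbb EX_i-\varepsilon\ell a\bar\kappa|\le J\varepsilon\ell a|\bar\kappa|/8$ for small $h$. Consequently

$$
|\mathbb EX_i|\ge\varepsilon\ell a|\bar\kappa|/2\quad\text{for at least }3J/4\text{ indices }i. \tag{20}
$$

**Step 4: numerical data fail.** In Case I, condition also on the path of (2). By Lemma 4.3, at most $C\varepsilon^{-2d}$ points $z$ satisfy (16). On $\mathcal G$ we have $\sum_j|s\gamma_j|=o(\delta)$, while (20) says that $|\mathbb EX_1|\ge6\delta$.

By (19), passing with a given $z$ therefore requires $|\nu_1|>\delta$ or $|\nu_2-\nu_1|\ge2\delta$. Since $\delta^2\ell\ge c$, (14) bounds the probability of this by $Ce^{-c/\Delta T}$. For small $c_0$, a union bound shows that the window passes with probability at most $\beta=e^{-c''/\Delta T}$.

In Case II, (19) forces $|X_i|\le12\delta$ for at least $J/2$ of the indices in (20). For each of these, the standard deviation or the absolute mean of $X_i$ is at least $cK\delta$. Thus $\mathbb P(|X_i|\le12\delta)\le C/K$, with $C$ independent of $K$. The probability of (19) is at most $2^J(C/K)^{J/2}$.

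The Gaussian maximal inequality also gives $\mathbb P(\mathcal G_z^c)\le4\exp(-cJK'^2/K^2)$. Choose $K$, and then $K'$, so that both probabilities are at most $C\varepsilon^{5d+1}$.

Because of the last kick in block $-1$, the density of $x_0$ is at most $(s^2\Delta T)^{-d/2}\le\varepsilon^{-5d/2}$. Fix the later kicks and measurement noises in $\mathcal G$, and integrate over $x_0$ first. By (15) and Lemma 4.3, condition (16) then has probability at most $C\varepsilon^{-5d/2}/U_L(z)$. The window therefore passes with probability at most

$$
\varepsilon+C\varepsilon^{5d+1}\varepsilon^{-5d/2}\sum_{z\in\mathcal Z_L}\frac1{U_L(z)}\le C\varepsilon=:\beta.
$$

**Step 5: the entropy bound.** Let $n_w\ge cT/L$ be the number of windows, and let $Y$ count those that pass. Step 4 holds conditionally on the past, so $\mathbb E_{\widetilde P}\beta^{-Y}\le2^{n_w}$. Step 2 gives $\mathbb E_PY\ge n_w/2$. The variational inequality for relative entropy yields

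$$
\mathrm{KL}(P\|\widetilde P)\ge\log(1/\beta)\,\mathbb E_PY-\log\mathbb E_{\widetilde P}\beta^{-Y}\ge c\,\frac TL\log(1/\beta).
$$

By Lemma 3.2, $\mathcal E^2\ge c\Delta T\log(1/\beta)/L$. In Case I this is at least $c\varepsilon^{2/3}$. In Case II it is at least $c\Delta T/\ell$, which is at least $c(\varepsilon\Delta T)^{2/3}$ by (12). ∎

### 4.3. Global error: upper bounds

One numerical trajectory near each true orbit is not enough for an upper bound. The nearby trajectories must also carry almost as much probability as the true ones.

**Lemma 4.5.** *[Coupling] Assume (A0), and let $M=\infty$, $T\ge\varepsilon^{-2}$ and $L=\lceil T/a\rceil$, with $h$ small. Let $\mathcal R$ be the path law of the numerical model on $[0,La]$. Suppose there are sets of paths $B_z$, $z\in\mathcal Z_L$, and numbers $H,\delta\ge0$ such that*

- *$\mathcal R(B_z)\ge e^{-H}/U_L(z)$;*
- *no path belongs to more than $e^H$ of the sets;*
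- *every path in $B_z$ satisfies $N^{-1}\sum_{n\le N}|x(t_n)-\Phi_{t_n}z|^2\le\delta^2$.*

*Then $\mathcal E^2\le C(\delta^2+\varepsilon^2+H/N)$.*

*Proof.* Order $\mathcal Z_L$, and let $Z$ be its first point with $|u(t)-\Phi_tZ|\le C(\varepsilon+e^{-ct})$ on $[0,La]$. Such a point exists by (F2). After a bounded number of blocks this distance is below $\rho$, so Lemma 4.3 gives $\mathbb P(Z=z)\le C/U_L(z)$.

Given $u(0)$, draw a path $x$ from $\mathcal R$ conditioned on $B_Z$. The law of $x$ has density

$$
\sum_z\mathbb P(Z=z)\frac{\mathbf 1_{B_z}}{\mathcal R(B_z)}\le Ce^{2H}
$$

with respect to $\mathcal R$.

We compare two laws of $(x,u(0),v)$. Under the first, $(x,u(0))$ is this coupled pair and the data are generated from $u$. Under the second, $x\sim\mathcal R$, the conditional law of $u(0)$ given $x$ is unchanged, and the data are generated from $x$. Their data marginals are $P$ and $\widetilde P$. The chain rule gives

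$$
\mathrm{KL}(P\|\widetilde P)\le2H+C+\frac1{2\sigma^2}\sum_n\mathbb E|g(u(t_n))-g(x(t_n))|^2\le2H+CN(\delta^2+\varepsilon^2+1/T).
$$

Now apply Lemma 3.2. ∎

We estimate $\mathcal R(B_z)$ by the classical graph transform. An *$\eta$-disc at $(z,\theta)$* is the image under $\chi_z$ of the graph of a $C^1$ map

$$
y\mapsto(\theta(y),w^s(y)),\qquad y\in E^u(z),\quad|y|\le K_0\eta,
$$

whose two components are $1$-Lipschitz and satisfy $\theta(0)=\theta$ and $|w^s(0)|\le K_0\eta$. The disc is *flat* if this map is constant.

**Lemma 4.6.** *[Transport of discs] There is $K_0$ with the following property. Let $z,z'\in\Lambda$, let $\eta,|\theta|,|\theta'|$ be small, and suppose that*

$$
\eta_j\le\eta,\qquad|\Phi_{\theta'}z'-\Phi_{a+\theta}z|\le\eta.
$$

*Then the image under $F_j$ of an $\eta$-disc at $(z,\theta)$ contains an $\eta$-disc at $(z',\theta'+O(\eta))$. The induced map of unstable coordinates has Jacobian at most $C$. If $z'=\Phi_az$ and $\theta'=\theta$, the Jacobian is at most $e^{C\eta}U_1(z)$.*

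*Proof.* Write $F_j$ in the two charts, with the phases centered at $\theta$ and $\theta'$. Each component of its value at the origin is at most $C_0\eta$, where $C_0$ is independent of $K_0$. Take $K_0=4C_0$.

By continuity of the splitting, the derivative on the box of radius $2K_0\eta$ is arbitrarily close to a map $\operatorname{diag}(1,A^s,A^u)$ with $\|A^s\|\le1/4$ and $\|(A^u)^{-1}\|\le1/4$. On the disc, the unstable coordinate is thus transformed by $A^u$ plus a map with small Lipschitz constant.

By the contraction principle, this transformation covers the ball of radius $K_0\eta$, with a $1/3$-Lipschitz inverse. The image over that ball is therefore a graph with $1$-Lipschitz components. At its center the phase is $\theta'+O(\eta)$. The stable coordinate there is at most $C_0\eta+\frac13\cdot2K_0\eta\le K_0\eta$.

The first Jacobian bound is immediate. In the special case, (8) shows that the induced derivative is $D\Phi_a|_{E^u(z)}+O(\eta)$, which gives the second. ∎

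Without jitter, the dynamics must reset the phase. This requires mixing.

**(A4)** For all $z,z'\in\Lambda$, $0<r<1/2$ and $t\ge C\log(1/r)$, there is $y\in\Lambda$ with $|y-z|\le r$ and $|\Phi_ty-z'|\le r$.

Exponential decay of correlations for $\mu$ implies (A4). To see this, apply it to bump functions on the two balls, whose $\mu$-measures are at least a power of $r$ by the Gibbs property.

**Theorem 4.7.** *[Global error: upper bound without jitter] Assume (A0), (A1) and (A4). For $s=0$, $M=\infty$, small $h$, all $\Delta T=mh\le1$ and all $T\ge h^{-2q}$,*

$$
\mathcal E\le C\big(h^q\log(1/h)\big)^{1/3}.
$$

*Proof.* Choose an integer $\tau$ with $\log(1/\varepsilon)\le\tau\le C\log(1/\varepsilon)$ such that (A4) applies with $r=\varepsilon^2$ and $t=\tau a$. Put

$$
\ell=\lceil(\tau/\varepsilon^2)^{1/3}\rceil,\qquad\delta=\varepsilon\ell.
$$

Then $\tau/\ell\le\delta^2\le C(\varepsilon\tau)^{2/3}$. Call an index $j$ *bad* if $0<(j\bmod\ell)<\tau$, and *good* otherwise.

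Fix $z\in\mathcal Z_L$. Start from any flat $\varepsilon$-disc at $z$ with $|\theta|,|w^s|\le\varepsilon$, and apply Lemma 4.6 repeatedly as follows. Suppose that at index $k\ell$ the disc is at $(z_{k\ell},\theta)$. By (A4), choose $y\in\Lambda$ with

$$
|y-\Phi_\theta z_{k\ell}|\le\varepsilon^2,\qquad|y_\tau-z_{k\ell+\tau}|\le\varepsilon^2.
$$

Take $(y_1,0)$ as the first target. Then take the base points

$$
y_2,\dots,y_{\tau-1},z_{k\ell+\tau},\dots,z_{(k+1)\ell}
$$

in turn, each time with $\theta'$ equal to the current phase. The phase is reset once in each period and changes by $O(\varepsilon)$ at every other step. It therefore remains $O(\delta)$, and every step satisfies the hypotheses of the lemma.

Let $B_z$ consist of the paths that remain within distance $1$ of $\Lambda$ and satisfy $|x_j-z_j|\le C\delta$ at all good $j\le L$. Every path that ends in the last disc, followed back through the chain, belongs to $B_z$. The product of the Jacobians is at most $U_L(z)\exp(C\varepsilon L+C\tau L/\ell)$. Integrating over the initial flat discs and using (A0), we get

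$$
\mathcal R(B_z)\ge c\varepsilon^d\,\frac{e^{-C\varepsilon L-C\tau L/\ell}}{U_L(z)}\ge\frac{e^{-C'\tau L/\ell}}{U_L(z)}.
$$

It remains to bound the overlap. Let $I$ consist of $L$ and the indices in $[0,L]$ congruent to $0$ or $\tau$ modulo $\ell$. Suppose that $B_z\cap B_{z'}\ne\emptyset$ and that $|z_i-z_i'|\le\varepsilon e^{-C\tau}$ for all $i\in I$, with $C$ large. Apply (11) on the good runs and the Lipschitz bound for the flow on the bad runs. This gives $\max_j|z_j-z_j'|<\varepsilon$, so $z=z'$.

A path therefore belongs to at most $(Ce^{C\tau}/\varepsilon)^{d|I|}\le e^{C'\tau L/\ell}$ of the sets. The mean square distance on $B_z$ is at most $C(\delta^2+\tau/\ell)$. Lemma 4.5 with $H=C'\tau L/\ell$ now gives $\mathcal E^2\le C\delta^2$. ∎

With jitter, the kicks can correct the phase, and mixing is not needed. To treat finite ensembles we also introduce a *safeguarded* NPF. Fix a ball $\mathcal B$ containing the unit neighborhood of $\Lambda$ and all true trajectories from $\operatorname{supp}p_0$. After each kick, a particle outside $\mathcal B$ is redrawn uniformly from $\mathcal B$. A particle inside is redrawn in the same way with probability $\varepsilon^2$. Resampling is multinomial.

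**Theorem 4.8.** *[Global error: upper bound with optimal jitter] Assume (A0) and (A1). Let $h$ be small, $\Delta T\le\log^{-4}(1/h)$, $T\ge h^{-2q}$ and $s=h^{2q/3}\Delta T^{1/6}$. Then*

$$
\mathcal E\le C(h^q\Delta T)^{1/3}
$$

*for NPF with $M=\infty$, and for the safeguarded NPF with any $M\ge h^{-q(12d+16)}$.*

*Proof.* For a small constant $c_1$ and a large constant $C_2$, put

$$
\ell=\lfloor c_1s^2/\varepsilon^2\rfloor,\qquad\delta=s\sqrt\ell,\qquad\eta=\varepsilon+C_2s\sqrt{\log(1/\varepsilon)}.
$$

Choose $C_2$ so that $\mathbb P(\eta_j>\eta)\le\varepsilon$. Since $\ell\ge c\varepsilon^{-1/3}$ and $s\ell\le\sqrt{\Delta T}$,

$$
\varepsilon\ell\le\sqrt{c_1}\,\delta,\qquad\eta=o(\delta),\qquad\eta\ell=o(1).
$$

Both $\delta^2$ and $\Delta T/\ell$ have order $(\varepsilon\Delta T)^{2/3}$.

Fix $z\in\mathcal Z_L$ and a flat $\eta$-disc at $z$ with $|\theta|,|w^s|\le\eta$. Transport it along $z_1,z_2,\dots$ by Lemma 4.6. Each disc depends only on the earlier kicks.

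Consider a period of $\ell$ blocks that starts with phase $|\theta|\le\delta$. We require that, in this period,

- every $\eta_j$ is at most $\eta$;
- all partial sums of $s\gamma_j$ have modulus at most $C_3\delta$;
- the full sum lies within $\delta/2$ of $-\theta$.

The full sum is centered Gaussian with variance in $[c\delta^2,C\delta^2]$. So the third requirement has conditional probability at least $3c_2$, for some $c_2>0$. For large $C_3$, Kolmogorov's inequality shows that the second fails with probability at most $c_2$. The first fails with probability at most $\varepsilon\ell=o(1)$. All three hold with conditional probability at least $c_2$.

On this event the phases in the period are at most $\delta+C\eta\ell=o(1)$, so Lemma 4.6 applies throughout. Let $\Theta$ be their largest modulus. Apply (7) and (10) to the backward orbit of the center of any disc in the period. Along this orbit $|w_j|\le C\eta$. The phase of that disc therefore equals $\theta$, plus the corresponding partial sum of $s\gamma_j$, plus an error at most

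$$
C\big(\eta+\ell(\varepsilon+\eta^2+\eta\Theta)\big)\le\delta/4+o(\Theta),
$$

provided $c_1$ is small. Thus $\Theta\le C\delta$, and the phase at the end of the period again has modulus at most $\delta$.

Let $B_z$ consist of the paths with $|x(t_n)-\Phi_{t_n}z|\le C\delta$ for all $t_n\le La$. Iterate over the periods, use the Jacobian bound in Lemma 4.6, and integrate over the initial discs. This gives

$$
\mathcal R(B_z)\ge c\eta^d\,c_2^{\lceil L/\ell\rceil}\frac{e^{-C\eta L}}{U_L(z)}\ge\frac{e^{-CL/\ell}}{U_L(z)}.
$$

By Lemma 4.3 the overlap is at most $C\varepsilon^{-2d}\le e^{CL/\ell}$. Lemma 4.5 yields $\mathcal E^2\le C(\delta^2+\Delta T/\ell)$, which proves the first claim.

Paths in $B_z$ stay in $\mathcal B$. The safeguard therefore reduces their probability by a factor no smaller than $e^{-C\varepsilon^2N}$. This adds at most $C\varepsilon^2$ to the bound for $M=\infty$.

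The safeguarded transition density lies between $c\varepsilon^2$ and $C\varepsilon^{-2d}$ on $\mathcal B$. Its kernel $\mathsf K$ thus satisfies $\mathsf K(x,\cdot)\ge\lambda\mathsf K(x',\cdot)$ with $\lambda=c\varepsilon^{2d+2}$. Under this condition, for fixed data, the standard particle estimate [8, Theorem 7.4.4] gives

$$
\mathbb E|\langle\pi_n^M-\pi_n^\infty,\varphi\rangle|\le\frac{C\|\varphi\|_\infty}{\sqrt M}\Big(1+\frac1\lambda\sum_{k<n}\varrho_k(1-\lambda^2)^{n-k-1}\Big).
$$

Here the superscript is the ensemble size, and $\varrho_k\le Ce^{C|v_k|}$ is the ratio of the largest to the smallest likelihood on $\mathcal B$ at time $t_k$. Averaging over the data gives the bound $C\|\varphi\|_\infty\lambda^{-3}M^{-1/2}$.

Apply this to $\varphi_v$, and use (6) together with $\log(x/y)\le|x-y|/y$. Passing from $M=\infty$ to finite $M$ then increases $\mathcal E^2$ by at most $C\lambda^{-3}M^{-1/2}\le C\varepsilon^2$. ∎

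This value of $s$ lies in the range of Theorem 4.4. Under (A0)–(A3), the rate $(h^q\Delta T)^{1/3}$ is therefore optimal over that range, up to a constant factor.

### 4.4. Dependence on the assimilation frequency

The exponential dependence on $1/\Delta T$ found in [14] cannot be removed from long-time bounds that retain the order of the scheme.

**Corollary 4.9.** *[Exponential cost of frequency] Assume (A0)–(A3), and let $s=0$, $M=\infty$ and $p>q/3$. Suppose that*

$$
\limsup_{T\to\infty}\mathcal E\le\mathsf C(\Delta T)\,h^p\qquad\text{for all }h=\Delta T/m,\ m\in\mathbb N.
$$

*Then $\mathsf C(\Delta T)\ge e^{c_p/\Delta T}$ for all small $\Delta T$, where $c_p>0$.*

*Proof.* Take $m=\lfloor\Delta T\,e^{c_0/\Delta T}\rfloor$. Then $e^{-c_0/\Delta T}\le h\le2e^{-c_0/\Delta T}$, and Theorem 4.4 gives $\mathsf C(\Delta T)\ge ch^{q/3-p}$. ∎

The order reduction is also visible in ordinary moments, which are the quantities computed in [14].

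**Corollary 4.10.** *[Moments] Assume (A0)–(A2) and (A4), with $g(x)=x$, $s=0$ and $M=\infty$. Fix $m$ and an even integer $k>q$. For small $h$, $\Delta T=mh$ and $T\ge h^{-2q}$,*

$$
ch^{q/3}\le\max_Q\mathcal E(Q)\le C\big(h^q\log(1/h)\big)^{1/3},
$$

*where $Q$ ranges over the monomials of degree at most $k$. The constants may depend on $k$ and $m$.*

*Proof.* The upper bound follows from (5) and Theorem 4.7. By (5) and Theorem 4.4, some $\varphi$ with $\|\varphi\|_{C^k}\le1$ has $\mathcal E(\varphi)\ge ch^{q/3}$.

Let $\hat u_n$ be the average of the last $\lceil\Delta T^{-2/3}\rceil$ measurements before $t_n$, projected onto the supporting ball. The indices with too few earlier measurements form a fraction $O(1/T)=O(\varepsilon^2)$ and can be ignored. For the others, $\mathbb E|u(t_n)-\hat u_n|^{2k}\le C\Delta T^{2k/3}$.

Expand $\varphi$ about $\hat u_n$ to degree $k-1$. The remainder is at most $C|x-\hat u_n|^k$, which is a polynomial because $k$ is even. Hence

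$$
|\langle\pi_n-p_n,\varphi\rangle|\le C\sum_Q|\langle\pi_n-p_n,Q\rangle|+C\langle p_n,|x-\hat u_n|^k\rangle.
$$

By the definition of $p_n$ and Jensen's inequality, the last term has mean square at most $C\,\mathbb E|u(t_n)-\hat u_n|^{2k}=o(h^{2q/3})$. Averaging over $n$ proves the lower bound. ∎

## 5. Examples

We check the assumptions analytically. Throughout, $g(x)=x$, so (A3) holds, and $p_0$ is uniform on a small neighborhood of $\Lambda$.

### 5.1. Exponentially mixing attractors

Exponential mixing, and hence (A4), holds for contact Anosov flows [16], for all smooth topologically mixing Anosov flows in dimension three [22], and for open sets of hyperbolic attractors [1]. These results build on [11]. A transitive Anosov flow fits (A0) once its manifold is embedded in $\mathbb R^d$ and made strongly attracting.

Condition (A2) excludes a single value of one scalar. Replacing $\Psi_h$ by $\Psi_{h+\lambda h^{q+1}}$ preserves (A1) and replaces $\bar\kappa$ by $\bar\kappa+\lambda$. On any of these attractors, all members of this family but one satisfy every assumption.

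### 5.2. Standard Runge–Kutta methods

Take a Runge–Kutta method of order $q$ whose stability function is $e^z+c_qz^{q+1}+O(z^{q+2})$ with $c_q\ne0$. This includes the Euler, Heun, classical fourth-order and Gauss methods. We construct a flow for which the unmodified method satisfies (A0)–(A4).

On $\mathbb C$ consider the Stuart–Landau equation

$$
\dot X=iX+\lambda(1-i)(1-|X|^2)X,\qquad\lambda>0.
$$

The unit circle is attracting, and $\vartheta=\arg X+\log|X|$ satisfies $\dot\vartheta=1$.

Couple this to $\dot Y=G(\vartheta,Y)$ on $\mathbb R^6$, where $G$ is $2\pi$-periodic in $\vartheta$. Choose $G$ so that its period map contracts strongly onto an embedded two-torus and acts there as a hyperbolic toral automorphism. This is possible because any two embeddings of the torus in $\mathbb R^6$ are isotopic. After a cutoff away from the invariant set, we have a hyperbolic attractor $\Lambda\subset\mathbb R^8$ that carries a three-dimensional Anosov flow, and $\alpha=d\vartheta$.

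The method acts on $X$ exactly as it does for the planar equation. At $\lambda=0$ its principal error is $c_qi^{q+1}X$, on which $d\vartheta$ takes the constant value $\pm c_q$. So $\kappa$ has one strict sign on $\Lambda$ for small $\lambda>0$.

Finally, multiply the vector field by a smooth function close to $1$, chosen so that two periodic orbits have incommensurable periods. The sign of $\kappa$ persists, which gives (A2). The flow on $\Lambda$ becomes topologically mixing [3], so (A4) follows from [22].

## 6. Conclusion

For an observable hyperbolic attractor and a scheme with nonzero mean phase error, frequent assimilation limits the long-time order of NPF without jitter to $q/3$. Neither more particles nor another unbiased resampling rule removes this limit, and it is attained up to a logarithm under exponential mixing. In the range of Theorem 4.4, the best jitter gives the error $(h^q\Delta T)^{1/3}$, at intensity $h^{2q/3}\Delta T^{1/6}$. Thus additional measurements reduce the numerical error of a properly jittered filter, whereas the error without jitter stays above $ch^{q/3}$.

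The results have several limits. They concern time averages, and for partial measurements the upper bounds control only the forecasts of the observed quantities. A factor $\log^{1/3}(1/h)$ separates the bounds without jitter, and the exponent of $M$ in Theorem 4.8 has not been optimized. We have not determined the order as $h\to0$ with $\Delta T$ fixed; Corollary 4.9 only bounds the constant that a higher order would require. Attractors that are not uniformly hyperbolic, such as the Lorenz attractor, are not covered.
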